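# Equivalence Classes and Computational Limits of Causal Ordering in Post-Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery methods for post-nonlinear (PNL) models repeatedly remove a variable whose regression on the others leaves an independent residual. Their guarantees use conditions under which only true sinks pass this test. We ask whether identifiability is enough, and what the methods find without it. The answer depends on how causes interact. First, consider smooth models with positive noise densities whose inner functions, true and fitted, are additive, polynomial, or otherwise free of bounded effect modification. Excluding one explicit type of edge with log-gamma noise, we prove that sink elimination never gets stuck and that all equivalent models are connected by reversals of single edges. The routine is then correct exactly when the graph is identifiable. Second, with unrestricted inner functions, equivalence classes can encode the solutions of any Boolean formula, already with Gaussian noise and in-degree six. Deciding identifiability is therefore coNP-hard. Moreover, there is a family of identifiable models on $m$ variables whose graphs are determined by $O(\log m)$ observations, but on which no polynomial-time method reliably orients fewer than $m/20$ edges wrongly, unless NP = RP.

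## 1 INTRODUCTION

Observational data generally determine a causal graph at best up to Markov equivalence. Restrictions on the structural equations can remove the remaining ambiguity. Two prominent examples are additive noise models (Hoyer et al., 2009) and the more general post-nonlinear (PNL) models (Zhang and Hyvärinen, 2009).

With more than two variables, these models are commonly learned by *sink elimination*. One finds a variable whose regression on all others has an independent residual, removes it, and repeats (Mooij et al., 2009; Peters et al., 2014; Uemura et al., 2022). Keropyan, Strieder and Drton (2023) carry out the regressions with ranks. They prove consistency under their assumption (A), which postulates that no variable passes the test in the presence of one of its children. This leaves two questions open. Can an identifiable model always be learned in this way, or at least by some efficient method? And when a model is not identifiable, how are the equivalent models related?

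Existing theory gives partial answers. Zhang and Hyvärinen (2009) list the smooth bivariate exceptions to identifiability. Peters et al. (2011, 2014) obtain sufficient multivariate conditions by excluding such exceptions from conditional distributions. Descriptions of entire equivalence classes, in the spirit of Chickering (1995), are available for linear models (Hoyer et al., 2008) and for additive functions with Gaussian noise (Rothenhäusler, Ernest and Bühlmann, 2018). The latter work is the closest to our first result. Neither allows post-nonlinear transformations. On the computational side, Chickering, Heckerman and Meek (2004) show that finding a Bayesian network with few parameters is NP-hard even with unlimited data. Their result does not concern identifiable functional models, for which polynomial-time methods exist under further conditions (e.g., Gao, Ding and Aragam, 2020).

In this article we answer both questions in two settings. The first consists of smooth models with positive noise densities and no bounded effect modification. It includes additive inner functions and polynomials with arbitrary interactions. Apart from one explicit type of edge, we show that the equivalence class is generated by local reversals and that identifiability alone makes sink elimination correct. The second setting allows arbitrary inner functions. There, equivalence classes are as complicated as solution sets of Boolean formulas, and learning identifiable models is intractable in the worst case.

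Section 2 introduces the models and the sink test. Section 3 describes the equivalence classes in the first setting, and Section 4 presents the hardness results. Section 5 concludes. All proofs are in the appendices.

## 2 PNL MODELS AND SINK TESTS

Let $X=(X_k)_{k\in V}$, $V=\{1,\dots,m\}$, have a positive density on $\mathbb R^m$, and fix a class $\mathcal F$ of *inner functions*. We call $k$ *terminal* in a set $S\ni k$ if

$$h(X_k)=g(X_{S\setminus k})+\varepsilon,\qquad \varepsilon \text{ independent of } X_{S\setminus k}, \tag{1}$$

for some continuous strictly increasing $h$ and some $g\in\mathcal F$. The law of $\varepsilon$ is unrestricted. Deciding whether $k$ is terminal is the population version of the sink test.

An ordering $\pi$ of $V$ is *valid* if each node is terminal in the set formed by itself and its predecessors. The residuals are then mutually independent. Thus the valid orderings are the causal orderings of all PNL models that generate the law of $X$ with inner functions in $\mathcal F$.

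The graph $\mathcal G_\pi$ has an edge $j\to k$ if the conditional law of $X_k$ given its predecessors depends on $x_j$. The *equivalence class* is

$$\mathcal D=\{\mathcal G_\pi:\pi\text{ is valid}\},$$

and the graph is *identifiable* if $\mathcal D$ has exactly one element. This is the usual notion under causal minimality and does not presume faithfulness. By the Markov property, every causal ordering $\sigma$ of a graph $\mathcal G\in\mathcal D$ is valid and has $\mathcal G_\sigma=\mathcal G$.

Sink elimination starts from $V$ and deletes one terminal node at a time. A complete run, read backwards, is a valid ordering. A run is *stuck* if it reaches a nonempty set with no terminal node.

## 3 LEARNING WITHOUT BOUNDED EFFECT MODIFICATION

We call a model *smooth* if its transformations are $C^\infty$ diffeomorphisms of $\mathbb R$, its inner functions are $C^\infty$, and its noise densities are positive and $C^\infty$. Our first assumption concerns the class of inner functions.

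**(F)** *The class $\mathcal F$ is a vector space of smooth functions that contains the constants and is closed under fixing a coordinate. For $g\in\mathcal F$ and two values $a,a'$ of any one coordinate, the contrast $z\mapsto g(a,z)-g(a',z)$ is constant whenever it is bounded.*

Assumption (F) holds for affine functions, for additive functions in any smooth basis, for polynomials of bounded or unbounded degree, and for sums of these. In each case every contrast is a polynomial.

We call a law *log-gamma* if it is an affine image of the logarithm of a gamma variable. The Gumbel law is an example. An edge $j\to k$ in (1) is *saturating* if $\varepsilon$ is log-gamma and

$$g=\gamma(x_j)+f(x_{S\setminus\{j,k\}}),$$

where $\gamma$ is strictly monotone and its range is a half-line.

**(R)** *The vector $X$ follows a smooth PNL model with inner functions in $\mathcal F$ and no saturating edge. Its graph is denoted by $\mathcal G^0$.*

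Polynomial inner functions never have saturating edges, whatever the noise. Competing models need only satisfy (1).

**Theorem 3.1.** *Assume (F) and (R).*

*(a) Sink elimination never gets stuck.*

*(b) During a run, a terminal node remains terminal until it is deleted.*

*(c) Any two valid orderings are joined by a sequence of adjacent transpositions that passes only through valid orderings. Its length is the number of pairs that the two orderings rank differently.*

*(d) If the law of $X$ is faithful to two graphs in $\mathcal D$, these are joined within $\mathcal D$ by reversals of covered edges.*

*(e) Fix $j$ and delete terminal nodes other than $j$ for as long as possible. The nodes left besides $j$ are exactly those that precede $j$ in every valid ordering.*

Here an edge $j\to k$ is covered if the parents of $k$ are $j$ and the parents of $j$. Parts (a) and (b) say that the deleted sets form an antimatroid (see Edelman and Jamison, 1985). Removing a terminal node that is not a true sink therefore leads to another model with the same distribution. By (e), $O(m^3)$ population tests find every order relation that the distribution determines, even when there are $m!$ valid orderings.

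**Theorem 3.2.** *Under (F) and (R), the following are equivalent.*

1. *The graph $\mathcal G^0$ is identifiable.*
2. *Every run of sink elimination returns a causal ordering of $\mathcal G^0$.*
3. *In every ancestral set of $\mathcal G^0$, only sinks are terminal.*
4. *Whenever the endpoints of an edge are consecutive in a causal ordering of $\mathcal G^0$, transposing them gives an ordering that is not valid.*

Condition 3 is the independence requirement of assumption (A), restricted to the sets that a correct run visits. In the present setting it thus asks for nothing beyond identifiability. For the affine inner functions analyzed by Keropyan et al. (2023), it becomes explicit. Call a node *linear Gaussian* if its law given its parents is normal with affine mean and constant variance.

**Corollary 3.3.** *Let $\mathcal F$ be the affine functions. A smooth model is identifiable if and only if no edge $j\to k$ between two linear Gaussian nodes is the only directed path from $j$ to $k$.*

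These results are proved in Appendix B.

**Remark 3.1.** Suppose that empirical dependence scores tend to zero in probability for terminal nodes and stay bounded away from zero for the others. By Theorem 3.1(a), repeatedly deleting the node with the smallest score then returns a valid ordering with probability tending to one. No identifiability assumption is needed.

The exclusion of saturating edges cannot be dropped.

**Proposition 3.4.** *Let $\mathcal F$ be the smooth additive functions. Let $X_k=\log R_k$, where $R$ has density proportional to*

$$r_1^{a-1}(1+r_2)\exp\{-(1+r_1)(1+r_2)(1+r_3)\}\quad\text{on }(0,\infty)^3 .$$

*For $a=1$, the valid orderings are exactly $(1,2,3)$ and $(3,2,1)$. For $a=2$, only $(1,2,3)$ is valid, but node 1 is terminal in $V$ and deleting it gets the routine stuck.*

The proof is in Appendix C.

## 4 LEARNING WITH UNRESTRICTED INNER FUNCTIONS

In this section $\mathcal F$ contains all measurable functions. Our construction uses one variable that modifies the effects among the others by bounded factors. Let $W$ be standard normal and put

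$$\theta=W^2,\qquad r=\tfrac12\cos\theta,\qquad q=\tfrac12\sin\theta,\qquad p=\frac{q}{1-r}.$$

Given $W$, a *triple* $(Z_0,Z_*,Z_1)$ is a centered normal vector with covariance matrix

$$\begin{pmatrix}1&p&r\\ p&1+p^2&p\\ r&p&1\end{pmatrix}.$$

We call $Z_0,Z_1$ its *ends* and $Z_*$ its *middle*. Since $pr+q=p$ and $r^2+q^2=1/4$, for each $e\in\{0,1\}$ we have

$$Z_e=\varepsilon,\qquad Z_*=pZ_e+\varepsilon',\qquad Z_{1-e}=rZ_e+q(Z_*-pZ_e)+\tfrac{\sqrt3}{2}\,\varepsilon'', \tag{2}$$

with standard normal errors that are independent of each other and of $W$. In contrast, the variances $1+p^2$ of $Z_*$ and $1-r^2$ of $Z_1$ given $Z_0$ depend on $W$. A triple can therefore be read in either direction, but its middle must stay between its ends. This is a betweenness constraint, a classical source of hardness in ordering problems (Opatrny, 1979).

We say that a conjunction of clauses is in *normal form* if each clause has two or three literals and each variable occurs at most three times. Every Boolean formula can be put in normal form in polynomial time without changing its number of solutions (Appendix E).

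**Theorem 4.1.** *For every formula $\Phi$ in normal form with $n$ variables, there is a law $\mathbb P_\Phi$ on $\mathbb R^m$, $m\le12n+1$, with positive smooth density and the following properties.*

*(a) It can be written down and sampled in polynomial time from $\Phi$.*

*(b) The graphs in its equivalence class are in bijection with the satisfying assignments of $\Phi$.*

*(c) Each of these graphs has in-degree at most six. It carries a model for $\mathbb P_\Phi$ with identity transformations, Gaussian noise, and inner functions from a fixed finite list of analytic functions.*

The proof is in Appendix D. By (c), the theorem applies equally to Gaussian additive noise models and to every model class between these and the full PNL class.

Let $\mathcal H$ consist of the laws $\mathbb P_\Phi$ for which $\Phi$ has exactly one solution, with the coordinates labeled arbitrarily. Every member of $\mathcal H$ is identifiable. We measure the error of an ordering by the number of true edges that it orients wrongly.

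**Theorem 4.2.** *(a) For laws in $\mathcal H$, the graph can be recovered with probability $1-\delta$ from $O(\log(m/\delta))$ observations.*

*(b) Unless NP = RP, no randomized algorithm that draws observations and runs in time polynomial in $m$ achieves error below $m/20$ with probability $2/3$ for every law in $\mathcal H$.*

**Corollary 4.3.** *Given the equations of a PNL model with Gaussian noise and in-degree at most six, deciding identifiability is coNP-hard and computing $|\mathcal D|$ is #P-hard. For arbitrarily large $m$, there is such a model whose class consists of two graphs that assign different parents to every node but one.*

Both results are proved in Appendix E. The last statement shows, without any complexity assumption, that moves changing a bounded number of equations cannot generate PNL equivalence.

**Remark 4.1.** The regressions in $\mathcal H$ are easy, since the proof of Theorem 4.2(a) recovers the entire distribution in polynomial time. The difficulty lies in the ordering alone. The construction uses exact cancellations, so the result concerns the worst case and does not imply that generic models are hard.

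## 5 CONCLUSION

We studied when identifiability of a PNL model makes its causal ordering learnable. For smooth models without bounded effect modification or saturating edges, sink elimination always returns a valid ordering, local reversals generate the equivalence class, and identifiability suffices for correctness. With unrestricted inner functions, each of these statements fails, and no efficient method works for all identifiable models unless NP = RP. Worst-case guarantees for such flexible models therefore need an assumption beyond identifiability. Our positive results concern population tests, and their finite-sample cost remains open.

## A AUXILIARY LEMMAS

The first lemma shows that competing equations are automatically smooth.

**Lemma A.1.** *Suppose that $X_S$ has a positive smooth density $f$ and that (1) holds with smooth $g$. Then $h$ can be taken to be a smooth diffeomorphism of $\mathbb R$, with $\varepsilon$ having a positive smooth density.*

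*Proof.* If $g$ is constant, take the identity. Otherwise let $\nu$ be the law of $\varepsilon$ and $\mu$ the image of Lebesgue measure under $h$. For almost every value $z$ of $X_{S\setminus k}$,

$$f(h^{-1}(y),z)\,\mu(dy)=c(z)\,\nu(dy-g(z)),\qquad 0<c(z)<\infty. \tag{3}$$

Comparing supports at two values of $g$ shows that $h(\mathbb R)=\operatorname{supp}\nu=\mathbb R$. Integrating a nonnegative test function in (3) gives a positive smooth version of $c$. With this version, (3) holds for all $z$ by continuity.

Choose a smooth curve with $g(z(t))=t$ on an open interval. Divide (3) by $c(z(t))$ and integrate over $t$ against a smooth bump function. This shows that $\mu$ has a positive continuous density, and hence so does $\nu$. Now (3) is a pointwise identity of densities. It expresses the density of $\nu$ at $y-t$ as a smooth function of $t$, for every $y$, so this density is smooth.

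Finally, $h=g(z)+G^{-1}\circ F_z$, where $G$ and $F_z$ are the distribution functions of $\varepsilon$ and of $X_k$ given $z$. Thus $h$ is a diffeomorphism. ∎

The second lemma is an explicit form of the bivariate classification of Zhang and Hyvärinen (2009). For the densities, see also Arnold, Castillo and Sarabia (1999). We include a proof because we need the formulas and do not assume that derivatives have isolated zeros.

**Lemma A.2.** *Let $A,B,P,Q,g,k$ be smooth on $\mathbb R$, with $g$ nonconstant, and suppose*

$$L(x,y)=A(x)+P(y-g(x))=B(y)+Q(x-k(y)),$$

*where $e^L,e^P,e^Q$ are integrable. After multiplying $x$ and $y$ by nonzero constants, $e^L$ is proportional to one of the following.*

*(i) $\exp(-x^2/2-y^2/2+\rho xy+\alpha x+\beta y)$, with $0<|\rho|<1$. Here $g=\rho x+\beta$ and $k=\rho y+\alpha$.*

*(ii) $\exp(ax+by-c_1e^x-c_2e^y-c_3e^{x+y})$, with $c_1,c_2\ge0$, $c_1+c_2>0$ and $c_3>0$. Here $g=-\log(c_2+c_3e^x)$ and $k=-\log(c_1+c_3e^y)$.*

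*(iii) $e^{ax+by}(c_0+c_1e^x+c_2e^y+c_3e^{x+y})^{-c}$, with all $c_i\ge0$, at most one of them zero, and $c_0c_3\ne c_1c_2$. Here*

$$g=\log\frac{c_0+c_1e^x}{c_2+c_3e^x},\qquad k=\log\frac{c_0+c_2e^y}{c_1+c_3e^y}.$$

*The formulas for $g,k$ hold up to additive constants. These constants, the case, the multipliers and $a,b,c$ depend only on $P$ and $Q$. Both noise laws are log-gamma in (ii), and neither is in (i) or (iii). In all cases $|g'|\le1$ and $|k'|\le1$.*

*Proof.* Put $u=y-g(x)$, $v=x-k(y)$ and

$$M=-L_{xy}=g'(x)P''(u)=k'(y)Q''(v).$$

We first exclude the *degenerate case* in which $g',k'$ are constant with $g'k'=1$. There $u$ and $v$ are constant in the direction $(1,g')$, so $A'(x)=g'B'(y)$ is constant. Translation in this direction then multiplies $e^L$ by a constant, which contradicts integrability.

Since $P$ is not affine, $M\not\equiv0$. Let $\Omega$ be a component of $\{M\neq0\}$. Then

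$$\Omega=\{x\in I,\ u\in U\}=\{y\in J,\ v\in U'\},$$

where $I,U,J,U'$ are components of the sets on which $g',P'',k',Q''$ do not vanish. Computing $-(\log|M|)_{xy}/M$ in two ways gives

$$\kappa(u):=\frac{(\log|P''|)''(u)}{P''(u)}=\frac{(\log|Q''|)''(v)}{Q''(v)}\quad\text{on }\Omega.$$

Differentiating along a level curve of $v$ yields $(1-g'k')\kappa'(u)=0$. Suppose that $\kappa'\ne0$ on an interval. Then $g'(x)k'(y)=1$ whenever $x\in I$ and $u$ lies in that interval. Hence $g'$ is constant on $I$, so $I=\mathbb R$ and $k'\equiv1/g'$. This is the degenerate case. Therefore $\kappa$ is constant.

For $\sigma=|P''|^{-1/2}$, constancy of $\kappa$ says that $\sigma\sigma''-\sigma'^2$ is constant. Differentiating gives $\sigma''=\lambda\sigma$ for a constant $\lambda$. So $P''$ cannot tend to zero at a finite endpoint of $U$, and $U=\mathbb R$. Likewise $U'=\mathbb R$, and thus $\Omega=\mathbb R^2$. Being positive on $\mathbb R$, the function $\sigma$ is constant or exponential if $\kappa=0$, and a shifted and scaled hyperbolic cosine if $\kappa\neq0$.

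Let $\kappa=0$. After scaling, each of $P'',Q''$ is either $-1$ or a negative multiple of the exponential function, the sign being forced by integrability.

- If both are $-1$, then $g'=k'$ is constant, and we obtain (i).
- If only $P''=-1$, then $M$ does not depend on $y$. So $(e^{-k})'$ is a nonzero constant, which is impossible on $\mathbb R$. The other mixed case is symmetric.
- If both are exponential, then $M=c_3e^{x+y}$. Integration shows that $e^{-g}$ and $e^{-k}$ are proportional to $c_2+c_3e^x$ and $c_1+c_3e^y$. Their positivity and nondegeneracy give (ii).

Let $\kappa\ne0$. Scale both variables so that $N=|M|^{-1/2}$ satisfies $N_{xx}=N_{yy}=N/4$. Then

$$N=e^{-(x+y)/2}(c_0+c_1e^x+c_2e^y+c_3e^{x+y}),$$

and $N>0$ forces $c_i\ge0$. The function $P+(2/\kappa)\log\sigma$ is affine, as is its analogue for $Q$. Hence $L+(2/\kappa)\log N$ is affine, which gives the density in (iii). Comparing $N$ with $\sigma(y-g(x))$ gives $g$, and $k$ follows symmetrically. Finally, $M\ne0$ gives $c_0c_3\ne c_1c_2$, and two vanishing coefficients would then give the degenerate case.

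The remaining assertions can be read off from the formulas. ∎

## B PROOFS OF THEOREMS 3.1 AND 3.2

The main step is an exchange lemma. Throughout, we assume (F) and take all equations to be smooth, as Lemma A.1 permits.

**Lemma B.1.** *Let $X_S$ have a positive smooth density. Let $j\ne s$ be terminal in $S$ through equations $E_j$ and $E_s$, and suppose that $E_s$ has no saturating edge from $j$. Then $j$ is terminal in $S\setminus s$ and $s$ is terminal in $S\setminus j$. If $E_s$ has no saturating edge at all, then in addition:*

*(a) $s$ has an equation in $S\setminus j$ without saturating edges;*

*(b) either $E_j$ does not involve $x_s$, or $E_j$ has no saturating edge from $S\setminus\{j,s\}$.*

*Proof.* Let $x,y$ be the transformed values of $X_j,X_s$, and let $z$ be the value of $Z=X_{S\setminus\{j,s\}}$. Write $g(x,z)$ and $k(y,z)$ for the inner functions of $E_s$ and $E_j$, and $P,Q$ for their log noise densities. Differentiating the joint log density gives

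$$g_xP''(y-g)=k_yQ''(x-k).$$

So $g(\cdot,z)$ is constant exactly when $k(\cdot,z)$ is. If this holds for all $z$, the given equations prove every claim.

Otherwise, Lemma A.2 applies to the conditional law given $Z=z$, for almost every $z$ at which $g(\cdot,z)$ is nonconstant. The case and the scaling do not depend on $z$, because $P$ and $Q$ do not. By continuity, $|g_x|\le1$ and $|k_y|\le1$ everywhere. The contrasts of $g$ in $x_j$ and of $k$ in $x_s$ are thus bounded in $z$. By (F),

$$g(x,z)=g_0(x)+g_1(z),\qquad k(y,z)=k_0(y)+k_1(z),\qquad g_1,k_1\in\mathcal F. \tag{4}$$

In particular, Lemma A.2 applies for almost every $z$. We treat its cases in turn.

*Case (i).* By (4), $\rho$ is constant and $\alpha,\beta\in\mathcal F$. Given $Z$, the two transformed variables are normal with variance $(1-\rho^2)^{-1}$ and means

$$\frac{\alpha+\rho\beta}{1-\rho^2},\qquad\frac{\beta+\rho\alpha}{1-\rho^2}.$$

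These means belong to $\mathcal F$. All noise laws involved are Gaussian, so (a) and (b) hold.

*Case (ii).* By (4), the ratios $c_1/c_3$ and $c_2/c_3$ are constant, and $\log c_3\in\mathcal F$. If $c_2>0$, the edge $j\to s$ is saturating. So $c_2=0$ and $c_1>0$. Integrating out one variable, the densities of $x$ and of $y$ given $z$ are proportional to

$$\exp\{(a-b)x-c_1(z)e^x\}\qquad\text{and}\qquad e^{by}(c_1/c_3+e^y)^{-a}.$$

The first is a location family with shift $-\log c_1\in\mathcal F$. The second does not depend on $z$, which gives (a). Both $E_j$ and $E_s$ have log-gamma noise and depend on $z$ only through the summand $-\log c_3(z)$. They therefore have the same saturating edges from $S\setminus\{j,s\}$, which gives (b).

*Case (iii).* Let $C(z)$ be the matrix with rows $(c_0,c_1)$ and $(c_2,c_3)$, and fix a value $z_0$ to which Lemma A.2 applies. A Möbius map determines its matrix up to a scalar. Hence the two identities in (4) give

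$$C(z)=D\,C(z_0)=C(z_0)\,D'$$

with diagonal matrices $D,D'$. So $D_{ii}=D'_{ll}$ whenever the $(i,l)$ entry of $C(z_0)$ is nonzero. There are at least three such entries, so $D$ is scalar. Thus $(X_j,X_s)$ is independent of $Z$, and both nodes have equations with constant inner functions. The noise of $E_j$ is not log-gamma, so (b) holds as well. ∎

Call $S$ *regular* if $X_S$ follows a smooth model with inner functions in $\mathcal F$ and no saturating edge.

**Lemma B.2.** *Let $S$ be regular and let $j$ be terminal in $S$. Then $S\setminus j$ is regular, and every other terminal node of $S$ is terminal in $S\setminus j$.*

*Proof.* Fix a model witnessing regularity and a causal ordering $\pi$ of it. We prove by induction on $|S|$ that $S\setminus j$ is regular and that

(∗) $j$ has an equation in $S$ whose saturating edges all come from nodes after $j$ in $\pi$.

Let $s$ be last in $\pi$. If $j=s$, both claims follow from the model. Otherwise apply Lemma B.1 with the model's equation for $s$. Then $j$ is terminal in the regular set $S\setminus s$, so $S\setminus\{j,s\}$ is regular by induction. Appending the equation from Lemma B.1(a) shows that $S\setminus j$ is regular.

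For (∗), use Lemma B.1(b). Its second alternative gives (∗) directly. Under the first, $X_j$ is independent of $X_s$ given the rest. The equation for $j$ in $S\setminus s$ supplied by induction is then also an equation in $S$.

Now take any two terminal nodes of $S$. By (∗), the later one in $\pi$ has an equation with no saturating edge from the earlier one. By the first assertion of Lemma B.1, each stays terminal when the other is deleted. ∎

*Proof of Theorem 3.1.* By Lemma B.2, every set reached in a run is regular. A nonempty regular set has a terminal node, which proves (a). The same lemma gives (b).

(c) Let $\pi,\sigma$ be valid, let $j$ be last in $\sigma$, and put $S_t=\{\pi(1),\dots,\pi(t)\}$. By (b), $j$ is terminal in every $S_t$ that contains it. For $t$ beyond the position of $j$, part (b) also makes $\pi(t)$ terminal in $S_t\setminus j$. Hence moving $j$ to the end of $\pi$, one position at a time, passes only through valid orderings. Each step corrects one pair ranked differently by $\sigma$. Continue by induction on the regular set $V\setminus j$.

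(d) The two graphs are Markov equivalent. Follow the sequence in (c) from a causal ordering of the first to a causal ordering $\sigma$ of the second, and suppose that the current graph is Markov equivalent to $\mathcal G_\sigma$. When $j$ passes a node $s$ that is not its child, the graph is unchanged.

Otherwise $j\to s$ is an edge. We argue as in Chickering (1995), using that $j$ is a sink of $\mathcal G_\sigma$ among the nodes not yet placed. Another parent of $s$ that is not adjacent to $j$ would form a v-structure absent from $\mathcal G_\sigma$. A parent of $j$ that is not adjacent to $s$ would form one present only in $\mathcal G_\sigma$. Since $j,s$ are consecutive, the edge is covered. Its reversal is a Markov equivalent graph, and by faithfulness this is the graph of the new ordering.

(e) By (b), any two deletions available at the same time can be performed in either order. Induction on the size of the starting set shows that all maximal runs avoiding $j$ end in the same set $C$. By (a), $j$ is terminal in $C$, and some valid ordering gives $j$ exactly the predecessors $C\setminus j$. Conversely, deleting the successors of $j$ in any valid ordering is the start of a run avoiding $j$. So the predecessors of $j$ always include $C\setminus j$. ∎

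*Proof of Theorem 3.2.* Condition 1 says that every valid ordering is a causal ordering of $\mathcal G^0$. By Theorem 3.1(a), this is condition 2.

Every ancestral set can be reached by deleting sinks. A terminal non-sink in such a set would therefore yield a run that violates 2. Conversely, under 3 every run deletes only sinks. So 2 and 3 are equivalent.

Clearly 1 implies 4. Under 4, every valid adjacent transposition of a causal ordering of $\mathcal G^0$ is again one. Theorem 3.1(c) then gives 1. ∎

*Proof of Corollary 3.3.* The endpoints of $j\to k$ can be made consecutive exactly when no other directed path leads from $j$ to $k$. If both nodes are linear Gaussian, transposing them gives a valid ordering.

Conversely, suppose that the transposition is valid, and apply Lemma A.2 given the earlier nodes. Both inner functions have range $\mathbb R$, which excludes (ii) and (iii). In case (i), each inner function is affine in both the observed and the transformed regressor. So both transformations are affine, and both nodes are linear Gaussian. Now apply condition 4 of Theorem 3.2. ∎

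## C PROOF OF PROPOSITION 3.4

Fix $\alpha,\lambda_0>0$ and consider conditional densities on $(0,\infty)$ proportional to

$$r^{\alpha-1}(1+r)^\delta e^{-\lambda r},\qquad\lambda>\lambda_0. \tag{5}$$

For $\delta=0$, they give a PNL equation for $\log r$ with inner function $-\log\lambda$. We claim that no smooth equation exists for $\delta\neq0$.

Indeed, (5) is the law of $r$ given $t>0$ under the joint density proportional to $r^{\alpha-1}(1+r)^\delta e^{-(1+r)(\lambda_0+t)}$. There $t$ given $r$ is exponential with rate $1+r$. An equation for $r$ would put us in case (ii) of Lemma A.2, with $1+r$ proportional to $c_2+c_3e^x$. Both $r$ and $e^x$ range over $(0,\infty)$, so they would be proportional. Then (5) would be a gamma density, which forces $\delta=0$.

Integration shows that $(R_1,R_2)$ and $(R_2,R_3)$ have densities proportional to

$$r_1^{a-1}(1+r_1)^{-1}e^{-(1+r_1)(1+r_2)},\qquad (1+r_2)^{1-a}(1+r_3)^{-a}e^{-(1+r_2)(1+r_3)}.$$

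All conditional laws in $V$, $\{1,2\}$ and $\{2,3\}$ thus have the form (5), with $\log\lambda$ additive. By Lemma A.1 and the claim, the terminal nodes are 1 and 3 in $V$, and only 2 in $\{1,2\}$. In $\{2,3\}$, node 3 is not terminal, and node 2 is terminal exactly when $a=1$. Both assertions follow. ∎

## D PROOF OF THEOREM 4.1

**Construction.** Take one triple of nodes $(i_0,i_*,i_1)$ for each variable $i$ of $\Phi$, and one triple $(o_0,o_*,o_1)$ for each occurrence $o$ of a variable in a clause. Order the occurrences within each clause cyclically, and write $o'$ for the successor of $o$. Let $f(o)\in\{0,1\}$ be the value of the variable that makes the literal at $o$ false. For each occurrence $o$ of $i$, declare

$$i_0\prec o_0,\qquad i_1\prec o_1,\qquad o_*\prec i_*,\qquad o_*\prec o'_{f(o')}. \tag{6}$$

No node appears on both a left side and a right side of (6). For each $v$, the node $v$ and the nodes $u\prec v$ all lie in different triples.

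Given $W$, draw independent normal triples $Z$ as in Section 4, and set

$$X_v=\theta+Z_v+\sin\theta\sum_{u\prec v}Z_u. \tag{7}$$

Let $\mathbb P_\Phi$ be the law of $(W,X)$. It has a positive smooth density and at most $1+3(n+3n)$ coordinates. Sampling from it requires no solution of $\Phi$, which proves (a).

Call an ordering *admissible* if it starts with $W$, respects (6), and places each middle between its two ends.

**Lemma D.1.** *An ordering is valid if and only if it is admissible. In that case it is valid with identity transformations and Gaussian noise.*

*Proof.* If $u\prec v$, then $Z_u=X_u-\theta$. Hence $(W,X_S)$ and $(W,Z_S)$ determine each other whenever $S$ is closed downward under $\prec$. For an admissible ordering, substitute (2) into (7), taking for $e$ the first end of each triple. This writes every $X_v$ as a function of its predecessors plus independent Gaussian noise.

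Conversely, let the ordering be valid. Suppose that $W$ has a nonempty set $S$ of predecessors. Given $X_S$, the variable $W$ has a positive symmetric density, so $h(W)$ has the unique median $h(0)$. The inner function in (1) must then be almost surely constant, and $W$ is independent of $X_S$. This contradicts $\mathbb E[X_v\mid W]=W^2$. So $W$ comes first.

Under (1), the conditional distribution functions are totally ordered, outside a null set of conditioning values. Normal distribution functions with different variances cross. Each $X_v$ is normal given its predecessors, with a variance that is continuous in $\theta$. This variance must therefore be constant.

Suppose that the ordering violates (6), and let $v$ be the first node placed before some $u\prec v$. Its predecessors other than $W$ form a downward closed set $S$. By conditional independence of the triples,

$$\operatorname{Var}(X_v\mid W,X_S)=\operatorname{Var}(Z_v\mid W,Z_S)+\sin^2\theta\sum_{u\prec v,\ u\notin S}\operatorname{Var}(Z_u\mid W,Z_S).$$

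Every variance on the right lies in $[3/4,4/3]$. The upper bound follows from $p^2\le1/3$. For the lower bound, the variance of a coordinate given the other two in its triple is $3/4$ for an end and $\tfrac34(1-r^2)^{-1}$ for the middle. The displayed expression is thus at most $4/3$ at $\theta=0$ and at least $3/2$ at $\theta=\pi/2$, a contradiction.

So the ordering respects (6), and the conditional variance of each $X_v$ equals that of $Z_v$ given $W$ and the earlier members of its triple. A middle placed before both ends has variance $1+p^2$. A second end placed before the middle has variance $1-r^2$. Neither is constant, so the ordering is admissible. ∎

In an admissible ordering, define the *value* of a triple as the index of its first end.

**Lemma D.2.** *In an admissible ordering, each occurrence has the value of its variable, and these values satisfy $\Phi$. Every satisfying assignment arises in this way.*

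*Proof.* If $i$ has value $e$, the nodes $o_*,i_*,i_{1-e},o_{1-e}$ appear in this order. So $o$ has value $e$. If all literals of a clause were false, then $o_{f(o)},o_*,o'_{f(o')}$ would appear in this order for every $o$ in the clause. Going around the clause gives a contradiction.

Conversely, take a satisfying assignment, and call the end of each triple indexed by its assigned value *early*. After $W$, list the nodes as follows.

1. List the early ends of the variables.
2. For each clause, start at a true literal and go once around the cycle, listing the early end and then the middle of each occurrence.
3. List the middles of the variables.
4. List the remaining ends of the variables.
5. List the remaining ends of the occurrences.

Each middle lies between its ends, and the first three relations in (6) hold. Consider the fourth. If the literal at $o'$ is true, then $o'_{f(o')}$ is listed in step 5. If it is false, then $o'$ is not the starting point in step 2 and is listed after $o$. The ordering is therefore admissible. ∎

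The equations obtained in Lemma D.1 depend only on the values of the triples. Hence each satisfying assignment determines one graph, and all graphs in $\mathcal D$ arise in this way. Since $p,q\not\equiv0$, every triple carries the edges

$$\text{first end}\ \to\ \text{middle}\ \to\ \text{second end}. \tag{8}$$

Different assignments therefore give different graphs, which proves (b).

The parents of a node are among $W$, the two other members of its triple, and the nodes that precede a member of its triple under $\prec$. There are at most three of the last kind, so the in-degree is at most six. Only finitely many local configurations occur, and (2) and (7) are analytic. This proves (c). ∎

## E PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

We use a standard conversion to normal form. Introduce a variable for each gate of the formula, with clauses of length at most three that force its value. Require the output to be true, and repeat the literal in any unit clause. Then replace each variable by a cycle of implications $y_1\Rightarrow\dots\Rightarrow y_L\Rightarrow y_1$, $L\ge2$, using a different copy for each occurrence (Tovey, 1984). These steps preserve the number of solutions. A cycle can be lengthened at will, and each extra copy adds three triples, that is, nine nodes.

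*Proof of Theorem 4.2.* (a) Given $W$, the vector $X$ is normal. By (7), its covariance entries come from a finite list of functions of $W$ that does not depend on $\Phi$. Hence only finitely many laws occur as three-dimensional marginals in $\mathcal H$.

Choose finitely many rational boxes whose probabilities distinguish these laws. By Hoeffding's inequality and a union bound, $N$ observations identify all three-dimensional marginals except with probability $Cm^3e^{-cN}$, for absolute constants $c,C>0$. The marginals identify $W$ as the only coordinate with mean zero, and then the conditional covariance matrix. They thus determine the law, and by identifiability the graph.

(b) Valiant and Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm finds the solution of every Boolean formula that has exactly one. We build such an algorithm from a learner as in (b).

Put the formula in normal form, and let $m_0$ be the resulting number of nodes. Fix an original variable and lengthen its cycle by $m_0$ copies. The new formula still has one solution, so its law lies in $\mathcal H$, with $m=10m_0$.

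Run the learner on simulated observations from this law. It reads only polynomially many binary digits, and these can be generated in polynomial time up to total variation error $0.01$. For each added copy $i$, guess the value 1 exactly when the learner places $i_1$ before $i_*$. By (8), each wrong guess corresponds to a different wrongly oriented edge. With probability at least $0.65$, there are fewer than $m/20=m_0/2$ such edges. The majority of the guesses is then correct.

Repeating the experiment amplifies the success probability, and doing so for every variable yields the solution. ∎

*Proof of Corollary 4.3.* Given any formula $\Psi(x_1,\dots,x_n)$, let $\Phi$ be the normal form of

$$(z\wedge x_1\wedge\dots\wedge x_n)\vee(\neg z\wedge\Psi).$$

It has exactly one more solution than $\Psi$, and this extra solution is known. From it, Theorem 4.1 yields explicit structural equations in polynomial time. For this model, $|\mathcal D|-1$ is the number of solutions of $\Psi$. Both hardness claims follow.

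For the last claim, let $\Phi$ be a single cycle of implications. Its two solutions give opposite values to every triple. By (8), every node other than $W$ has different parents in the two graphs. ∎
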